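# A Simple Cup Game Algorithm Against Elevated Adaptive Fillers

Claude

*Autonomous unpublished manuscript*

## Abstract

The cup game is played on $n$ cups. In every step a filler pours at most $1-\varepsilon$ units of water into the cups, and an emptier then takes up to one unit out of one cup. Bender and Kuszmaul showed that, for $\varepsilon \ge 1/\operatorname{polylog} n$, a randomized emptier can keep every fill at $O(\log\log n)$ at any given step with high probability, even if the filler sees all cups that hold more than 3 units.

We give a short, self-contained proof of this theorem using a simpler algorithm. Apart from occasional restarts, the algorithm has two rules, and it keeps no schedule. Its probabilistic analysis is a single counting argument. The proof also allows the filler to see every cup that holds at least 2 units.

## 1 Introduction

The *cup game* begins with $n$ empty cups. A step consists of two moves. First the *filler* pours a total of at most $1-\varepsilon$ units of water into the cups. Then the *emptier* removes up to one unit from a cup of its choice, or skips its turn. The amount of water in a cup is its *fill*, and the emptier tries to keep the largest fill, the *backlog*, small.

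Always emptying from the fullest cup gives backlog $O(\log n)$, which is optimal for deterministic emptiers [1, 6]. Against an oblivious filler, randomization reduces the backlog to $O(\log\log n)$ with high probability. Dietz and Raman [5] proved this for an emptier that may flush a whole cup, and Bender, Farach-Colton, and Kuszmaul [2] proved it for the game above with $\varepsilon\ge 1/\operatorname{polylog} n$.

**A filler that sees the full cups.** Bender and Kuszmaul [3] introduced the *elevated adaptive filler*. After each move of either player, this filler learns which cups hold more than 3 units, together with their exact fills. They proved that backlog $O(\log\log n)$ is still achievable. We know of no other proof of their theorem. (Recent work on imperfect information [8] limits the emptier's knowledge instead.)

Their Dual-Mode Algorithm works in rounds of variable length. It tracks a crossing weight for each cup and assigns threshold crossings to random slots of the next round. The analysis bounds the length of a round and the fills at its start. It then replaces the filler by an "integer-updated" filler, replaces the emptier by one that can rewrite the past, and couples the resulting games.

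**Our result.** We prove the same theorem with the **Lottery Algorithm**, which needs no rounds, slots, or crossing weights. The analysis stays within the original game, and one decoding lemma takes the place of the auxiliary filler, the auxiliary emptier, and the coupling.

**THEOREM 1.1.** *Let $0<\varepsilon<1$ and $0<p<1$. There is an emptying algorithm for the cup game on $n$ cups with the following guarantee against every filler that observes only the identities and fills of the cups holding at least 2 units. For each step $t$, with probability at least $1-p$, the backlog after step $t$ is at most*
$$\ln\ln\frac{4n}{\varepsilon p}+2\ln\frac1\varepsilon+O(1).$$
*In particular, if $\varepsilon\ge 1/\operatorname{polylog} n$ and $p=1/\operatorname{poly} n$, then against an elevated adaptive filler the backlog after each step is $O(\log\log n)$ with probability at least $1-p$.*

The last sentence is Theorem 1.1 of [3]. As there, $t$ may be arbitrarily large.

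**Ideas from earlier work.** We use no earlier result as a black box, but we borrow several ideas. Random thresholds, and the use of a time interval as a witness for failure, come from [2]. From [3] we take a fresh threshold for every unit of water, random service order as a means of hiding information, the exposure of a threshold only after the water has passed it, and random restarts. The invariants in Section 4 are those of [1, 6]. The exponential moment in Section 5 is the standard one behind adaptive Chernoff bounds [3, 9], and encoding arguments are surveyed in [10]. Serving randomly from a pool is familiar from anonymity mixes [4], and idling and random service order have been suggested as remedies for timing leaks in schedulers [7].

**Paper outline.** Section 2 presents the algorithm and Section 3 explains its design. Section 4 bounds the backlog as long as few removals are pending. Section 5 shows that this condition is likely to hold for many steps, and Section 6 extends the guarantee to games of any length.

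## 2 The Lottery Algorithm

**Parameters.** Write $[k]=\{1,\dots,k\}$, and set
$$\delta=\frac\varepsilon2,\qquad T=\Big\lceil\frac{4n}{\varepsilon p}\Big\rceil,\qquad a=\Big\lceil\log_{1+\delta}\frac{4T^2}{p}\Big\rceil,\qquad \ell=\Big\lceil\frac a\delta\Big\rceil .$$
Thus $\ell=O\big(\varepsilon^{-2}\ln\frac{4n}{\varepsilon p}\big)$. The backlog bound that we prove is $3+\ln\ell$.

**The two rules.** Each cup has a secret *threshold*, drawn uniformly from
$$\Theta=\{1+\tfrac1n,\ 1+\tfrac2n,\ \dots,\ 2\}$$
and redrawn after every removal from that cup. A cup is *ripe* if its fill is at least its threshold. In step $x$, after the filler pours, the emptier draws $r_x$ uniformly from $[\ell]$ and acts as follows. All draws are independent.

> **Greedy step.** If some cup has fill at least 2, remove one unit from the fullest cup, breaking ties by index.
>
> **Lottery step.** Otherwise, remove one unit from the $r_x$-th ripe cup in index order. If fewer than $r_x$ cups are ripe, skip the turn.

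Every removal takes a full unit, since the chosen cup holds more than 1.

**Runs and jobs.** A *run* consists of $T$ steps of this algorithm, starting from fixed fills that are all less than 1. Until Section 6 we study one run against a fixed deterministic filler of the kind in Theorem 1.1.

Let $w_j(x)$ be the starting fill of cup $j$ plus all the water poured into it in steps $1,\dots,x$. Note that $w_j(x)<T+1$. For $i\in[T]$, *job* $(j,i)$ is the task of making the $i$-th removal from cup $j$, and its threshold $\theta_{j,i}$ is the $i$-th threshold of that cup. We regard all $nT$ thresholds as drawn in advance. The job is

- *released* once $w_j\ge i-1+\theta_{j,i}$;
- *served* once the $i$-th removal from cup $j$ has been made;
- *waiting* while it is released but not served;
- *due* once $w_j\ge i+1$, whether or not it has been served.

A due job has been released, whatever its threshold. Let $Q_x$ be the number of waiting jobs just after the pour in step $x$, and let $Q_0=0$. The run *overflows* if $Q_x>\ell$ for some $x\le T$.

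## 3 Technical Overview

This section gives intuition only.

**Why use a lottery?** If there is no overflow, then at most $\ell$ cups have fill 2 or more, and greedy steps keep the backlog at $O(\log\ell)$. To cause an overflow, the filler must find cups that are close to their thresholds. An emptier that served a ripe cup at every opportunity would help it do so, because the delay of one job would carry information about how many others are waiting. A lottery step instead serves each waiting job with probability exactly $1/\ell$, as long as at most $\ell$ are waiting.

The price is that turns get skipped. But once more than $\ell-a$ jobs are waiting, the chance of a skip is at most $\delta$. Jobs are then served at rate at least $1-\delta$, whereas they should be released at rate about $1-2\delta$ at most.

**Handling adaptivity.** To justify the release rate, we list the jobs in the order in which they become due, and record each lottery winner by its rank in that order. This rewrites the emptier's random choices as another word over the same alphabets. When we read the new word from left to right, we know all the pours relevant to a threshold before we reach that threshold. A Chernoff-style calculation then shows that few words can describe an overflow.

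## 4 Bounding the Backlog

**PROPOSITION 4.1.** *If a run does not overflow, then the backlog after each of its steps is at most $3+\ln\ell$.*

We first translate between cups and jobs.

**LEMMA 4.1.** *The following hold throughout a run.*

*(a) Suppose that cup $j$ has $k$ jobs that are both due and waiting. If $k=0$, its fill is less than 2. If $k\ge1$, its fill is $k+1+(w_j-\lfloor w_j\rfloor)$.*

*(b) Every removal serves a waiting job. In a lottery step, each ripe cup has exactly one waiting job, and the other cups have none.*

*Proof.* After $m$ removals, cup $j$ has fill $f=w_j-m$. Its due waiting jobs are those with $m<i\le\lfloor w_j\rfloor-1$. Hence $k=\max(0,\lfloor f\rfloor-1)$, which gives (a).

The cup is ripe exactly when $w_j-m\ge\theta_{j,m+1}$, that is, when its next job $(j,m+1)$ is waiting. Both rules remove only from ripe cups. If a job $(j,i)$ with $i\ge m+2$ has been released, then $f>2$, so the step is greedy. This gives (b). $\square$

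*Proof of Proposition 4.1.* If $n<\ell$, add cups that stay empty until there are $\ell$ cups. We show by induction on time that, after every step and for every $k\in[\ell]$, each set $S$ of $k$ cups has average fill at most
$$b_k=3+\frac1{k+1}+\frac1{k+2}+\dots+\frac1\ell .$$
For $k=\ell$, Lemma 4.1(a) bounds the total fill of $S$ by $2\ell$ plus the number of waiting jobs, and hence by $3\ell$.

Let $k<\ell$. The claim holds at the start and after a lottery step, since all fills are then below 2. A greedy step that removes from $S$ does not increase the total fill of $S$. Finally, suppose that a greedy step removes from a cup $j\notin S$. Just after the pour, $j$ is the fullest cup, so the average of $S$ is at most the average of $S\cup\{j\}$. By induction, the latter is at most $b_{k+1}+\frac1{k+1}=b_k$.

The backlog is therefore at most $b_1\le3+\ln\ell$. $\square$

## 5 Bounding the Probability of Overflow

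**PROPOSITION 5.1.** *A run overflows with probability at most $p/2$.*

Fix $0\le s<t\le T$. Let $B$ be the event that $t$ is the first step with $Q_t>\ell$, and that $s$ is the last time before $t$ with $Q_s\le\ell-a$. Since $Q_0=0\le \ell-a$, every overflow gives such a pair. There are at most $T^2$ pairs, so it suffices to prove that $\Pr[B]\le p/(2T^2)$.

Stop the run just after the pour in step $t$. It is determined by $r_1,\dots,r_{t-1}$ and the thresholds, which form a uniformly random element $\omega$ of the finite set
$$\Omega=[\ell]^{t-1}\times\Theta^{nT}.$$
We view $B$ as a subset of $\Omega$.

**The code.** Let $\omega\in B$. The *due order* lists the jobs that become due before step $t$ according to the step in which they do so, followed by all the remaining jobs. Ties, including those among the remaining jobs, are broken lexicographically.

For $x<t$, define $\rho_x$ as follows. If step $x$ is a lottery step that serves a job, let $\rho_x$ be the rank of that job, in due order, among the $Q_x$ waiting jobs. Otherwise let $\rho_x=r_x$. By Lemma 4.1(b), a skipped turn has $r_x>Q_x$. Thus:

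> $(*)$ A lottery step $x$ serves the $\rho_x$-th waiting job in due order if there is one, and otherwise serves nothing.

The *code* of $\omega$ consists of $\rho_1,\dots,\rho_{t-1}$, followed by the thresholds of all jobs in due order. Since $Q_x\le\ell$ for $x<t$, the code is again an element of $\Omega$.

Each entry of the code has a *target*, which is a subset of its alphabet. The target of $\rho_x$ is $\{\ell-a+1,\dots,\ell\}$ if $s<x<t$, and is empty otherwise. The target of the threshold of job $(j,i)$ is
$$\{\theta\in\Theta:\ w_j(s)<i-1+\theta\le w_j(t)\}.$$
These are the values for which the pours made under $\omega$ would release the job in one of the steps $s+1,\dots,t$.

**LEMMA 5.1.** *There is a deterministic decoder that, for every $\omega\in B$, reads the code of $\omega$ from left to right and recovers $\omega$. It knows the target of each entry before it reads that entry.*

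*Proof.* The filler's strategy, the starting fills, $s$, and $t$ are fixed, so the decoder may use them. It begins by reading $\rho_1,\dots,\rho_{t-1}$, whose targets are fixed.

For $0\le x<t$, let $D_x$ be the set of jobs that are due by step $x$. This is an initial segment of the due order. Suppose that the decoder knows the pours of steps $1,\dots,x$ and has read exactly the thresholds of $D_x$. This is true for $x=0$, since $D_0$ is empty.

The decoder then knows the order and the release steps of the jobs in $D_x$. It replays steps $y=1,\dots,x$, keeping track of which jobs of $D_x$ are waiting, as follows.

- Every job that is due during these steps lies in $D_x$. By Lemma 4.1(a), the decoder therefore knows at each moment which cups have fill at least 2, and what their fills are.
- It can thus tell whether step $y$ is greedy. If so, the job served is the first waiting job of the fullest cup, and this job is due.
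- If step $y$ is a lottery step, then by $(*)$ it serves the $\rho_y$-th waiting job of $D_x$ if there is one, and otherwise serves no job of $D_x$. Here we use that $D_x$ is an initial segment.

The replay reproduces everything that the filler has observed, so the decoder can compute the pour of step $x+1$.

If $x+1<t$, this pour identifies the jobs of $D_{x+1}\setminus D_x$, whose thresholds come next in the code. Each such job $(j,i)$ satisfies $w_j(x+1)\ge i+1\ge i-1+\theta$ for all $\theta\in\Theta$. The known pours therefore determine its release step for every possible $\theta$, and hence its target. The decoder reads these thresholds and continues with $x+1$.

If $x+1=t$, the decoder knows all the pours, and hence the order and the targets of all remaining jobs. It reads their thresholds. A last replay, with the set of all jobs in place of $D_x$, gives the ripe cups and the winner of every lottery. In a lottery step with a winner, $r_y$ is the winner's rank among the ripe cups in index order. In every other step, $r_y=\rho_y$. This recovers $\omega$. $\square$

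Call an entry a *hit* if it lies in its target, and let $H$ be the number of hits. Let $q_k$ be the size of the $k$-th entry's target divided by the size of its alphabet, and let $\mu=\sum_kq_k$. The next lemma says that codes have many more hits than their targets would suggest.

**LEMMA 5.2.** *Let $d=t-s$. The code of every $\omega\in B$ satisfies $H\ge d+a$ and $\mu\le(1-\delta)d+1$.*

*Proof.* Let $R$ be the number of jobs released in steps $s+1,\dots,t$, and let $K$ be the number of skipped turns in steps $s+1,\dots,t-1$. Each of these releases gives a hit. So does each of these skips, because it has $\rho_x>Q_x>\ell-a$. The emptier serves $d-1-K$ jobs in steps $s+1,\dots,t-1$, so
$$a+1\le Q_t-Q_s\le R-(d-1-K).$$
Hence $H\ge R+K\ge d+a$.

The entries $\rho_x$ contribute at most $da/\ell\le\delta d$ to $\mu$. For a fixed cup $j$, the numbers $i-1+\theta$ with $i\in[T]$ and $\theta\in\Theta$ are distinct multiples of $1/n$. Each one that lies in $(w_j(s),w_j(t)]$ contributes $1/n$, so the cup contributes at most $w_j(t)-w_j(s)+1/n$. Summing over the cups gives $\mu\le\delta d+(1-\varepsilon)d+1=(1-\delta)d+1$. $\square$

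*Proof of Proposition 5.1.* By Lemma 5.1, the target of an entry of a code is a function of the preceding entries. Extend this function to all words in $\Omega$ by using the empty target whenever the preceding entries are not a prefix of any code. Then $H$, the $q_k$, and $\mu$ are defined on all of $\Omega$, and so is
$$Z=(1+\delta)^He^{-\delta\mu}.$$
This is a product with one factor per entry. For a uniformly random word, conditioned on its first $k-1$ entries, the $k$-th factor has mean $(1+\delta q_k)e^{-\delta q_k}\le1$. Hence $\mathbb E[Z]\le1$.

On the other hand, Lemma 5.2 and the inequality $\ln(1+\delta)\ge\delta(1-\delta)$ show that every code has
$$Z\ge(1+\delta)^{a+d}e^{-\delta(1-\delta)d-\delta}\ge(1+\delta)^ae^{-\delta}\ge\frac{2T^2}p .$$
By Markov's inequality, codes make up at most a $p/(2T^2)$ fraction of $\Omega$. Distinct elements of $B$ have distinct codes by Lemma 5.1, so $\Pr[B]=|B|/|\Omega|\le p/(2T^2)$. $\square$

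## 6 Proof of Theorem 1.1

To handle games of any length, we restart the algorithm at randomly shifted times.

*Proof of Theorem 1.1.* The emptier picks $\sigma\in[T]$ uniformly at random and starts a run. Just before each of the steps $\sigma,\sigma+T,\sigma+2T,\dots$, it abandons the current run and begins a *clean-up*. As long as a step begins with some fill at least 1, the clean-up removes a unit from the fullest cup. Once all fills are below 1, the emptier starts a new run with fresh randomness.

Every step of the game either removes a full unit, which lowers the total amount of water by at least $\varepsilon$, or is skipped with all fills below 2. The total after each step is therefore at most $2n$, and a clean-up lasts at most $C=\lfloor2n/\varepsilon\rfloor<T$ steps.

Fix a step $t$. It can belong to a clean-up only if $(t-\sigma)\bmod T<C$. This has probability $C/T\le p/2$.

Now condition on $\sigma$. Consider the run that follows the last restart at or before step $t$, or the initial run if there is no such restart. If $t$ is not a clean-up step, then it is one of the first $T$ steps of this run. Condition also on the filler's random bits and on everything that happens before the run begins. The starting fills are then fixed and less than 1, the filler is deterministic, and the run's random choices are still uniform and independent. If the run is cut short, extend it to $T$ steps for the analysis by letting the filler pour nothing. By Propositions 4.1 and 5.1, its backlog exceeds $3+\ln\ell$ with probability at most $p/2$.

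Adding the two failure probabilities, we find that with probability at least $1-p$ the backlog after step $t$ is at most
$$3+\ln\ell\le\ln\ln\frac{4n}{\varepsilon p}+2\ln\frac1\varepsilon+O(1).$$
The last assertion of the theorem follows because a filler that sees all cups with fill at least 2 can simulate an elevated adaptive filler. $\square$
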